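# STEEPEST DESCENT CAN FAIL TO CONVERGE IN DIRECTION FOR EVERY NORM WITH A TWO-DIMENSIONAL FACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which norms guarantee that steepest descent converges in direction in linear classification. Strict convexity is known to suffice, and one specially built norm is known to fail. We show that the guarantee fails for *every* norm whose unit sphere contains a triangle. For each $a\in[0,1)$ and $\eta>0$, there is a separable binary dataset with spanning features on which, whatever the tie-breaking rule, some step sizes $\eta_t\sim\eta t^{-a}$ prevent directional convergence. Within a class that contains all polyhedral and all strictly convex norms, this is the only obstruction.

For the spectral norm, the schedule need not be perturbed. We consider full-batch Muon with exact orthogonalization, any fixed momentum, and steps exactly $\eta(t+1)^{-a}$, $a\in(0,1)$. For any $k$ and any window of learning rates, we construct one multiclass dataset and a $k$-dimensional simplex of max-margin classifiers. *Every* nonempty compact connected subset of this simplex is the accumulation set of the normalized iterates for some $\eta$ in the window.

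## 1 INTRODUCTION

When the logistic risk of a linear model has no minimizer, the parameters diverge, and the learned classifier is described by their direction. For gradient descent this direction converges to the Euclidean max-margin solution (Soudry et al., 2018; Ji & Telgarsky, 2019). Steepest descent maximizes the margin of its own norm (Gunasekar et al., 2018), and Muon maximizes the spectral-norm margin (Fan et al., 2025).

The norms behind coordinate descent, sign descent and Muon are not strictly convex, so many classifiers can share the maximum margin. Anonymous (2026) shows that the normalized iterates accumulate on a *continuum*, meaning a nonempty compact connected set, of max-margin directions. That paper proves directional convergence for strictly convex norms. It also builds a norm on $\mathbb R^3$, from an infinite sequence of tailored vertices, for which the continuum is a segment. It leaves open which properties of familiar norms force convergence.

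We ask whether failure needs such a special norm, and whether an optimizer in common use obeys any further restriction on its accumulation set. Our contributions are as follows.

- **Flat faces.** If the unit sphere contains a triangle, directional convergence fails on some separable binary dataset with spanning features. The step sizes are asymptotic to a prescribed schedule $\eta t^{-a}$, $a\in[0,1)$, and are chosen after the tie-breaking rule (Section 3).
- **Classification.** For norms with a geometric property (P), the absence of such a triangle is also sufficient for convergence, including on nonseparable data. Together, these results decide the binary question for all polyhedral, $\ell_p$ and (from size $3\times3$) Schatten norms (Section 4).
- **Arbitrary accumulation sets.** On one multiclass dataset, the scalar learning rate of exact full-batch Muon can select any continuum in a $k$-simplex of max-margin matrices. No ties occur and the schedule is an exact power law (Section 5).

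## 2 SETUP

**Binary classification.** We absorb the labels into the features $x_1,\dots,x_N\in\mathbb R^d$ and write
$$R(w)=\frac1N\sum_i\log\big(1+e^{-\langle x_i,w\rangle}\big).$$
The dataset is *spanning* if the $x_i$ span $\mathbb R^d$. This excludes motion that leaves all training scores unchanged. For a matrix norm, the features in this model are matrices.

**Steepest descent.** Let $B$ be the unit ball of a norm, $\|\cdot\|_*$ its dual norm, and $\mathcal F(g)=\arg\max_{s\in B}\langle g,s\rangle$. With $g_t=-\nabla R(w_t)$, the update is
$$w_{t+1}=w_t+\alpha_ts_t,\qquad s_t\in\mathcal F(g_t),\qquad \alpha_t=\eta_t\|g_t\|_*,\qquad w_0=0.$$
*Normalized* steepest descent uses $\alpha_t=\eta_t$. Put $\tau_t=\sum_{j<t}\alpha_j$. A *tie-breaking rule* chooses $s_t$ as a function of the history up to $w_t$.

Let $\beta=\frac1{4N}\sum_i\|x_i\|_*^2$. A schedule is *admissible* if
$$0<\eta_t\le1/\beta,\qquad \sum_t\eta_t=\infty,\qquad \sum_{t\ge1}\eta_t^2\Big(\sum_{j<t}\eta_j\Big)^{-1/2}<\infty.$$
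This is Assumption 5.1 of Anonymous (2026).

**Definition 2.1.** A norm is *convergent* if $w_t/\|w_t\|$ converges for every spanning dataset whose risk has no minimizer, every admissible schedule and every tie-breaking rule.

A norm *has a two-dimensional face* if its unit sphere contains a nondegenerate triangle. Equivalently, $\dim\mathcal F(n)\ge2$ for some $n\ne0$.

**Maximum margin.** Let $\mathcal M$ be the span of $\{u:\langle x_i,u\rangle\ge0\ \forall i\}$. Let $\mathcal J$ index the examples that are not orthogonal to $\mathcal M$. Define
$$\gamma=\max_{u\in B\cap\mathcal M}\ \min_{i\in\mathcal J}\langle x_i,u\rangle,$$
and let $\mathcal U$ be the set of maximizers. Section 4 uses the following result.

**Fact 2.2** (Anonymous, 2026, Theorems 3.1, 4.3, 5.2 and Lemma F.4). *Suppose the dataset is spanning, the risk has no minimizer, and the schedule is admissible. Then $\gamma>0$, $\tau_t\to\infty$, and $w_t=u_t+O(1)$ with $u_t\in\mathcal M$ and $\min_{i\in\mathcal J}\langle x_i,u_t\rangle\ge\gamma\tau_t-O(1)$.*

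This is the two-class case of those results, with the norm $\|w'-w''\|+\|w'+w''\|_2$ on the two rows.

## 3 TWO-DIMENSIONAL FACES

**Theorem 3.1** (Nonconvergence on a flat face). *Let a norm on $\mathbb R^d$ have a two-dimensional face, and fix $a\in[0,1)$ and $\eta>0$. There is a separable spanning dataset of $d+3$ examples with the following property. For every tie-breaking rule there are step sizes with*
$$0<\eta_t\le1/\beta,\qquad \eta_t\,t^a\to\eta,$$
*for which the normalized margin converges to its maximum but $w_t/\|w_t\|$ does not converge. For $a\in(0,1)$, the same holds for normalized steepest descent, omitting the bound $1/\beta$.*

*Proof sketch.* Two support examples compete, so the update alternates between two exposed points $s_+$ and $s_-$ of the face. A third example has a much smaller gradient. It decides the update when the first two are in balance, and then selects a third point $s_0$. Vanishing relative changes of the step size control how often the iterate lands on the balance hyperplane. Alternating between two landing frequencies prevents convergence. See Section A. □

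The norm is arbitrary away from the face. Since the features span, the normalized score of some training example also fails to converge.

## 4 CLASSIFICATION OF NORMS

A segment in the sphere is not enough for failure. We use a form of property (P) from approximation theory (Brown, 1964).

**(P)** *If $u\in B$ and $u+v\in B$, then every $s\in B$ sufficiently near $u$ satisfies $s+cv\in B$ for some $c>0$.*

Strictly convex norms have (P), because $u+v/2$ is an interior point when $v\neq0$. Polyhedral norms have (P), because every constraint active at $s$ is active at $u$.

So does the *capsule*, the sum of the Euclidean ball and $[-e_1,e_1]$. If $u+v/2$ is not interior, then $v$ is parallel to $e_1$. A short move along $v$ from a point near $u$ then does not increase the distance to $[-e_1,e_1]$.

**Theorem 4.1** (Characterization). *A norm with property (P) is convergent if and only if it has no two-dimensional face. In that case the limit direction depends only on the norm and the dataset.*

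*Proof sketch.* Necessity is Theorem 3.1 with $a=1/2$. For sufficiency, the updates concentrate near one edge of $B$. Property (P) sends each update toward the endpoint that the gradient favors, however weakly. The position along the edge then obeys a one-dimensional restoring dynamics. See Section B. □

**Corollary 4.2.**

1. *A polyhedral norm on $\mathbb R^d$ is convergent if and only if $d\le2$.*
2. *The $\ell_p$ norm in dimension at least three is convergent if and only if $1<p<\infty$. The same holds for the Schatten $p$-norm on matrices with at least three rows and three columns.*
3. *For any norm $|\cdot|$ and $1<p<\infty$, the two-block norm $(|w'|^p+|w''|^p)^{1/p}$ is convergent if and only if $|\cdot|$ is strictly convex.*
4. *In every dimension $d\ge2$, the capsule norm is convergent but not strictly convex.*

*Proof.* Parts 1 and 4 follow from Theorem 4.1. In part 2, the norms with $1<p<\infty$ are strictly convex. The others contain a face of the three-dimensional cube or octahedron in their spheres. In part 3, the two-block norm inherits strict convexity. If instead the sphere of $|\cdot|$ contains a segment $S$, the two-block sphere contains $2^{-1/p}(S\times S)$. □

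## 5 ACCUMULATION SETS OF MUON

We now let $R$ be the softmax cross-entropy of the $K$-class linear model $x\mapsto Wx$, with $W\in\mathbb R^{K\times D}$, and let $\|\cdot\|$ be the spectral norm. Full-batch Muon (Jordan et al., 2024) with exact orthogonalization is
$$M_t=\mu M_{t-1}-\nabla R(W_t),\qquad W_{t+1}=W_t+\eta(t+1)^{-a}\operatorname{polar}(M_t),\tag{1}$$
with $M_{-1}=W_0=0$. The case $\mu=0$ is normalized spectral descent. When $M_t$ has full column rank, its polar factor is the unique element of $\mathcal F(M_t)$. A *max-margin matrix* maximizes, over $\|W\|\le1$, the least gap between the score of a correct class and that of another class.

**Theorem 5.1** (Every continuum occurs). *Fix $k\ge1$, $\mu\in[0,1)$, $a\in(0,1)$, $0<\eta_-<\eta_+$ and $\varepsilon>0$. There are a number $K$ depending only on $k$ and $\mu$, a separable $K$-class dataset of $4K$ examples spanning $\mathbb R^{K-1}$, and a $k$-dimensional simplex $\mathcal T$ of max-margin matrices, such that:*

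1. *For every $\eta\in[\eta_-,\eta_+]$, all matrices $M_t$ in Equation 1 have full column rank.*
2. *For every continuum $\Gamma\subseteq\mathcal T$, every closed subinterval of $[\eta_-,\eta_+]$ of length $\varepsilon$ contains an $\eta$ for which the accumulation set of $W_t/\|W_t\|$ is exactly $\Gamma$.*

Every continuum in $\mathbb R^k$ has an affine copy in $\mathcal T$. So for $k=3$, Muon on a single dataset converges to any chosen point of $\mathcal T$, traces a knot, or fills a Menger sponge, according to the value of $\eta$.

*Proof sketch.* A symmetry of the data reduces Muon to blockwise normalization of real and complex numbers. When two support examples nearly balance, the complex blocks turn very quickly. A tiny interval of learning rates then produces a whole arc of updates. We find $k+1$ excursions that each return to near-balance on a subinterval and have linearly independent mean updates. Nested intervals realize any sequence of excursions, and a suitable sequence traces $\Gamma$. See Section C. □

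**Corollary 5.2** (Test predictions). *For the dataset of Theorem 5.1 there are $k$ test inputs and two classes with the following property. In every subinterval as above, each of the $2^k$ labelings by these classes is, for some $\eta$, predicted at all large $t$. For another $\eta$ in the subinterval, every such labeling is predicted infinitely often.*

## 6 RELATED WORK

**Margin maximization.** Margin convergence is known for boosting with shrinkage (Telgarsky, 2013), general steepest descent (Gunasekar et al., 2018), and spectral descent and Muon (Fan et al., 2025). Kim et al. (2026) compare optimizers through their entire max-margin faces. Gronich & Vardi (2026b) show that the margin bias of Adam depends on the schedule. In our constructions the margin is maximized and only the choice of maximizer varies. The limit in Theorem 4.1 breaks ties using the remaining examples, in the spirit of lexicographic margins (Nacson et al., 2019).

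**Directional convergence.** Do et al. (2026) prove directional convergence for Euclidean gradient flows of definable $C^1$ functions. Results on steepest descent and Muon for homogeneous networks include statements conditional on directional convergence (Tsilivis et al., 2025; Gronich & Vardi, 2026a). Theorem 5.1 shows that discrete Muon can lack this property even for a linear model.

**Counterexamples.** The closest work is Anonymous (2026). We take two ideas from it: letting each stage outweigh all earlier ones (its Theorem 6.3), and letting oscillation in one coordinate redirect another (its Section G). There the norm is designed for the purpose, whereas ours is given. Iterates can also fail to converge for Frank–Wolfe (Bolte et al., 2022) and fictitious play (Moon, 2026). Nested intervals are a classical tool of one-dimensional dynamics (Li & Yorke, 1975). Tracing a continuum by running averages follows Sigmund (1974).

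## 7 DISCUSSION

A two-dimensional face rules out a general guarantee of directional convergence, and under property (P) nothing else does. For Muon, the accumulation set can have the shape of any finite-dimensional continuum.

We do not classify norms that lack (P) and whose largest proper faces are segments. Our counterexamples also use designed datasets, finely tuned step sizes and exact arithmetic. They make no claim about almost every learning rate, or about approximate orthogonalization.

## A NONCONVERGENCE ON A FLAT FACE

We prove Theorem 3.1. Fix $n$ with $\|n\|_*=1$ such that $F=\mathcal F(n)$ has dimension at least two.

**Lemma A.1.** *Suppose $q$ has a unique maximizer $s$ on $F$. If $0<r_j\to0$, $q_j\to q$ and $s^j\in\mathcal F(n+r_jq_j)$, then $s^j\to s$.*

*Proof.* Every accumulation point of $s^j$ lies in $F$. Optimality gives $r_j\langle q_j,s^j-s\rangle\ge1-\langle n,s^j\rangle\ge0$, so that point maximizes $q$ on $F$. □

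### A.1 Setup

The support function of $F$ is differentiable almost everywhere. Hence some $h$ has a unique maximizer $s_+$ and a unique minimizer $s_-$ on $F$. Since $F$ is the closed convex hull of its exposed points, some $b$ has a unique maximizer $s_\circ$ on $F$ that is off the line through $s_\pm$. (This is the point called $s_0$ in the sketch.) Subtracting a multiple of $n$ from $h$ and rescaling, we arrange
$$\langle h,s_-\rangle=-1,\qquad\langle h,s_\circ\rangle=1,\qquad\langle h,s_+\rangle=\rho>1.$$

Let $\Lambda=4/(1-a)$ and take the examples
$$x_\pm=n\pm\lambda h,\qquad x_0=\Lambda n+\nu b,\qquad x_j=2\Lambda n+\nu^2e_j\quad(1\le j\le d).$$
Here $\lambda,\nu>0$ are so small that $\lambda h$, $\nu b$ and $\nu^2e_j$ have dual norm at most $0.01$. The dataset is spanning and is separated by every point of $F$. Its max-margin is at most one, because $x_++x_-=2n$.

Multiplying the data by $c$ and the steps by $c^{-2}$ preserves the directions and the condition $\eta_t\le1/\beta$. In the normalized case, use $c^{-1}$ for the steps. We may therefore take $\eta$ as small as we wish. We fix $\lambda$, then $\eta$, then $\nu$.

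Write $\eta_t=m_t\eta(t+1)^{-a}$ and $\alpha_t=m_t\bar\alpha_t$. All estimates below are uniform over tie-breaking rules and earlier multipliers $m_j\in[1/10,10]$. Constants do not depend on $\nu$, and they depend on $\eta$ only where indicated. For small $\eta$ we have $10\eta\le1/\beta$.

### A.2 Steepest directions

Put $X_t=\langle h,w_t\rangle$, $q_i=(1+e^{\langle x_i,w_t\rangle})^{-1}$ and $Q=q_++q_-+\Lambda q_0+2\Lambda\sum_{j\ge1}q_j$. Then
$$g_t=\frac QN\big(n+\theta_th+\nu Y_tb+\nu^2E_t\big),\tag{2}$$
where
$$\theta_t=\frac{\lambda(q_+-q_-)}Q,\qquad Y_t=\frac{q_0}Q,\qquad E_t=\frac{\sum_{j\ge1}q_je_j}Q.$$

The bracket in Equation 2 is within $0.01$ of $n$, so $\langle n,s_t\rangle\ge0.98$. Summing over time gives
$$0.97\tau_t\le\langle x_\pm,w_t\rangle\le1.01\tau_t,\qquad 0.97\Lambda\tau_t\le\langle x_0,w_t\rangle\le1.01\Lambda\tau_t,\qquad\langle x_j,w_t\rangle\ge1.94\Lambda\tau_t.$$
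Thus $\|g_t\|_*\asymp Q\asymp q_++q_-$, and $Y_t\le Ce^{-(0.97\Lambda-1.01)\tau_t}$.

For unnormalized steps, $e^{1.01\tau_{t+1}}-e^{1.01\tau_t}\ge c\eta(t+1)^{-a}$. Hence $e^{1.01\tau_t}\ge c_\eta(t+1)^{1-a}$ and $\bar\alpha_t\ge c_\eta e^{-1.01\tau_t/(1-a)}$. For normalized steps, $\tau_t\ge c\eta t^{1-a}$, so $\bar\alpha_t\ge c_\eta e^{-\tau_t}$. In both cases $\tau_t\to\infty$, $\bar\alpha_t\to0$, and
$$\bar\alpha_t\le C\eta,\qquad Y_t\le C_\eta\bar\alpha_te^{-\tau_t},\qquad\|E_t\|_*\le CY_te^{-\tau_t}.\tag{3}$$

One step changes each $q_i$ by a factor $1+O(\alpha_t)$. So $\bar\alpha_{t+1}/\bar\alpha_t\to1$, and this ratio always lies in $[1/4,2]$ if $\eta$ is small. Moreover,
$$\frac{q_+-q_-}{q_++q_-}=-\frac{\sinh\lambda X_t}{e^{-\langle n,w_t\rangle}+\cosh\lambda X_t}.$$
Thus $\theta_t$ has the sign of $-X_t$, and $|\theta_t|\asymp|X_t|$ when $|X_t|\le1$.

Equations 2 and 3 and Lemma A.1 now give, for each fixed $c\in(0,1)$ and as $t\to\infty$,
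$$s_t=o(1)+\begin{cases}s_\circ,&X_t=0,\\ s_-,&c\le X_t/\bar\alpha_t\le1/c,\\ s_+,&c\le-X_t/\bar\alpha_t\le1/c.\end{cases}\tag{4}$$
In the first case the bracket in Equation 2 is $n+\nu Y_t(b+O(\nu e^{-\tau_t}))$. In the other two it is $n+|\theta_t|(\mp h+O(C_\eta\nu e^{-\tau_t}))$.

The same expressions control early times. With $c=1/4$, taking $\eta$ and then $\nu$ small makes the error in $\langle h,s_t\rangle$ at most $1/4$ for *all* $t\ge0$.

### A.3 Patterns

A *pattern* is a sequence $\xi_0=0,\xi_1,\dots,\xi_L=0$ with nonzero intermediate entries. We execute it from a time $t$ with $X_t=0$ by choosing each step size so that $X_{t+j}=\xi_j\bar\alpha_t$.

Put $u(0)=1$, $u(\xi)=-1$ for $\xi>0$, and $u(\xi)=\rho$ for $\xi<0$. The *ideal multipliers* of the pattern are $(\xi_{j+1}-\xi_j)/u(\xi_j)$. Suppose they lie in $[1/2,2]$. By Equation 4 and induction on $j$, the pattern can be executed from every sufficiently large $t$ with $X_t=0$. Its actual multipliers tend to the ideal ones as $t\to\infty$.

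*The short pattern* is $(0,1,0)$. Both ideal multipliers equal one. By the last paragraph of Section A.2, it can be executed from any time with $X_t=0$, including $t=0$. Indeed, its actual multipliers lie in $[4/5,4/3]$ and $[2/5,16/3]$.

*Long patterns* are defined from coprime integers $q>p\ge2$, with $p$ large and $q/p$ close to $\rho$. Set $\xi_1=1+1/p$. Afterwards subtract $1$ from a positive entry, add $q/p$ to a negative entry, and stop at zero.

The integers $p\xi_j$ stay in $(-p,q]$. From $j=1$ on, they change by $-p$ modulo $p+q$ at each step. Since $\gcd(p,p+q)=1$, they reach zero. The length is at least three, because $\xi_2=1/p$. So for each $l\ge2$ there is a pattern of length at least three whose ideal multipliers are within $1/l$ of one.

### A.4 Directional nonconvergence

For $l=2,3,\dots$, run two stages.

1. Repeat the short pattern until $\tau_t$ has grown by a factor of at least $l$. Continue until the $l$-th long pattern can be executed from then on with errors at most $1/l$ in its directions and multipliers.
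2. Repeat that long pattern until $\tau_t$ has grown by another factor $l$.

Then $m_t\to1$, $X_t\to0$ and $\langle n,s_t\rangle\to1$. Hence $\|w_t\|/\tau_t\to1$, and the normalized margin tends to one, which is therefore the maximum.

The points $s_\circ,s_+,s_-$ are affinely independent in the hyperplane $\langle n,\cdot\rangle=1$, so they are linearly independent. Choose a linear $f$ with $f(s_\circ)=1$ and $f(s_\pm)=0$. Each pattern uses $s_\circ$ exactly once, and its steps have asymptotically equal lengths. Thus $f(w_t)/\tau_t\to1/2$ along the ends of the first stages. Along the ends of the second stages, its upper limit is at most $1/3$. □

## B CONVERGENCE ALONG AN EDGE

We prove sufficiency in Theorem 4.1. By Fact 2.2 and $\|w_t\|\le\tau_t$, all accumulation points of $w_t/\tau_t$ lie in $\mathcal U$, whose elements have norm one. We may assume that $\mathcal U$ is not a singleton.

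**1. The edge.** By the minimax theorem, some convex combination $\bar x$ of $\{x_i:i\in\mathcal J\}$ satisfies $\langle\bar x,u\rangle\le\gamma\|u\|$ on $\mathcal M$. By Hahn–Banach, the functional $\bar x/\gamma$ on $\mathcal M$ extends to some $n$ with $\|n\|_*\le1$. It equals one on $\mathcal U$. So $F=\mathcal F(n)$ is a segment $[p_-,p_+]$ containing $\mathcal U$, and $v=p_+-p_-\in\mathcal M$.

Fact 2.2 gives $\langle n,w_t\rangle\ge\tau_t-O(1)$, that is,
$$\sum_t\alpha_t\big(1-\langle n,s_t\rangle\big)<\infty.$$
For every neighborhood $O$ of $F$, the steps with $s_t\notin O$ therefore have finite total length.

**2. Updates near the edge.** Let $r$ be linear with $r(p_-)=0$ and $r(p_+)=1$. For every $\epsilon>0$ there is a neighborhood $O$ of $F$ such that
$$s\in\mathcal F(g)\cap O,\quad\langle g,v\rangle>0\quad\Longrightarrow\quad r(s)\ge1-\epsilon.\tag{5}$$
Otherwise a sequence of counterexamples $s$ converges to some $u\in F\setminus\{p_+\}$. Property (P), applied to $u$ and $p_+-u$, eventually gives $s+cv\in B$ with $c>0$. This contradicts $s\in\mathcal F(g)$.

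**3. The sign of the gradient.** Let $I_\pm=\{i:\pm\langle x_i,v\rangle>0\}\subseteq\mathcal J$. These sets are not both empty, since the data span. If both are nonempty, the function
$$\varrho\longmapsto\min_{i\in I_+}\langle x_i,p_-+\varrho v\rangle-\min_{i\in I_-}\langle x_i,p_-+\varrho v\rangle$$
is strictly increasing and has a zero. Let $r_*$ be the point of $[0,1]$ nearest to this zero. Put $r_*=1$ if $I_-$ is empty, and $r_*=0$ if $I_+$ is empty.

Suppose that $r_*>0$, that $t$ is large, and that $r(w_t)<(r_*-\epsilon)\tau_t$. The examples in $\mathcal J$ have positive scores, so their gradient weights are within a factor two of $e^{-\langle x_i,w_t\rangle}$. The point $w_t/\tau_t$ is close to $F$, so the largest weight in $I_+$ exponentially dominates all weights in $I_-$. Hence $\langle g_t,v\rangle>0$.

**4. Convergence.** Let $r_*>0$ and $Z_t=(r_*-\epsilon)\tau_t-r(w_t)$. For large $t$, step 3 and Equation 5 give $Z_{t+1}\le Z_t$ whenever $Z_t>0$ and $s_t\in O$. All steps are bounded, and those outside $O$ have finite total length. So $Z_t$ is bounded above.

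This proves $\liminf r(w_t)/\tau_t\ge r_*$, which is immediate when $r_*=0$. Exchanging the endpoints gives the matching upper bound. Thus $w_t/\tau_t\to p_-+r_*v$, a unit vector defined without reference to the schedule or the tie-breaking rule. □

## C ACCUMULATION SETS OF MUON

We prove Theorem 5.1. Write $\kappa=1-\mu$, $\alpha_t=\eta(t+1)^{-a}$ and $\tau_t=\eta H_t$, where $H_t=\sum_{s<t}(s+1)^{-a}$.

### C.1 The simplex

For $j\ge0$ define, with $0^0=1$,
$$\omega_j=\sum_{i=0}^j\mu^i,\qquad\delta_j=\frac1{\omega_j}\sum_{i=0}^ji\mu^i,\qquad\rho_j=j-\delta_j,\qquad\delta_\infty=\frac\mu\kappa.$$
Then $0\le\delta_j\le\min\{j/2,\delta_\infty\}$, so $\delta_j\le\rho_j\le j$. The number $\rho_j$ is a convex combination of $j$ and $\rho_{j-1}$, with weight $1/\omega_j\ge\kappa$ on $j$. Hence
$$\rho_j-\rho_{j-1}\ge\kappa.\tag{6}$$

Choose $m=2^r-1$ such that $\bar u:=\kappa m/2-1\ge k+\delta_\infty+1$. Give $\mathbb C^{m+1}$ its real inner product, index its coordinates by $0,\dots,m$, and put
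$$h=(\kappa m/4-1,\ \kappa/4,\dots,\kappa/4).$$
For a large constant $\Theta$, consider the curve
$$\sigma(\zeta)=\Big(1,\ \Big(\frac{\zeta-l\Theta+\mathrm i}{|\zeta-l\Theta+\mathrm i|}\Big)_{l=1}^m\Big),\qquad\zeta\in[-\infty,\infty].$$
The map $\zeta\mapsto\langle h,\sigma(\zeta)\rangle$ is an increasing homeomorphism onto $[-1,\bar u]$. Let $S(u)$ be the point of the curve with $\langle h,S(u)\rangle=u$. Define
$$p_j=\frac{S(\rho_j)+jS(-1)+S(\delta_j)}{j+2},\qquad0\le j\le k.\tag{7}$$
Each $p_j$ has zeroth coordinate one and satisfies $\langle h,p_j\rangle=0$.

**Lemma C.1.** *For large $\Theta$, the vectors $p_0,\dots,p_k$ are linearly independent over $\mathbb R$.*

*Proof.* Let $f_l(z)=\frac12\operatorname{Re}(z_0+z_l)$ for $1\le l\le m$. The numbers $f_l(S(u))\in[0,1]$ are nonincreasing in $l$ and sum to $2(u+1)/\kappa$. As $\Theta\to\infty$, all but at most one are close to $0$ or $1$. Hence $f_l(S(u))$ tends to $1$ if $u\ge-1+l\kappa/2$, and to $0$ if $u\le-1+(l-1)\kappa/2$.

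For $1\le j\le k$, Equation 6 gives an index $l(j)$ for which both thresholds lie in $[\rho_{j-1},\rho_j]$. In the limit, $f_{l(j)}(p_j)\ge1/(j+2)$ and $f_{l(j)}(p_i)=0$ for $i<j$. The values of $\operatorname{Re}z_0,f_{l(1)},\dots,f_{l(k)}$ on $p_0,\dots,p_k$ thus tend to a triangular matrix with nonzero diagonal. □

Fix such a $\Theta$.

### C.2 The dataset

The classes are the elements of $G=\mathbb Z_4\times\mathbb Z_2^r$, so $K=4(m+1)$. Let $\iota=(2,0)\in G$. The characters with $\chi(\iota)=1$ are real. Those with $\chi(\iota)=-1$ form $m+1$ conjugate pairs, with representatives $\chi_0,\dots,\chi_m$.

The feature space has one real coordinate for each nontrivial real character and one complex coordinate for each $\chi_l$. Its real dimension is $K-1$. The group acts by $(c\cdot x)_\chi=\chi(c)x_\chi$. For $z$ in the same space, define a matrix $W(z)$ by
$$(W(z)x)_c=\sum_\chi n_\chi\operatorname{Re}\big(\overline{\chi(c)}\,\overline{z_\chi}\,x_\chi\big),$$
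where $n_\chi=K^{-1/2}$ for real coordinates and $n_\chi=(2/K)^{1/2}$ for complex ones.

By orthogonality of characters, $W(z)$ is coordinatewise multiplication by $\bar z$ followed by an isometry. Its singular values are the $|z_\chi|$. When none vanishes, its polar factor is $W((z_\chi/|z_\chi|)_\chi)$. The coordinates carry distinct nontrivial irreducible real representations of $G$. By Schur's lemma, the $W(z)$ are exactly the matrices that intertwine this action with translation of the classes.

Let $b_l=-l\Theta+\mathrm i$ and choose $\Lambda$ with $0.99\Lambda\ge3+\sum_l|b_l|$. For $0<\lambda\le1$ with $\lambda\|h\|_1\le0.1$, put
$$v^\pm=e_0\pm\lambda h,\qquad v^0=(\Lambda,b_1,\dots,b_m).$$
All three vectors have $\ell_1$ norm at most $L:=\|v^0\|_1$.

For $p\in\{+,-,0\}$, the prototype $x^p$ has complex part $\frac12(K/2)^{1/2}v^p$. All its real coordinates equal $2AK^{-1/2}$, where $A\ge L+3$ is chosen below. The dataset consists of the examples $(c\cdot x^p,c)$ for $c\in G$, with those for $p=-$ included twice. It spans the feature space because no coordinate of $x^0$ vanishes.

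Suppose the real coordinates of $z$ equal $\tau$ and its complex coordinates have modulus at most $\tau$. On $x^p$, the margin of class $0$ over class $\iota$ is then $\langle v^p,z\rangle$. Here and below, such inner products use the complex part of $z$. The margin over any class $c\notin\{0,\iota\}$ is at least $(A-L)\tau$, since $\sum_{\chi\text{ real}}(1-\chi(c))=K/2$.

Extend each $p_j$ by real coordinates equal to one, and set
$$\mathcal T=\operatorname{conv}\{W(p_0),\dots,W(p_k)\}.$$
Every element of $\mathcal T$ has norm one and margin one. No matrix in the unit ball does better. Averaging it over $G$ gives some $W(z)$ in the unit ball with no smaller margin, and $\frac12\langle v^++v^-,z\rangle=\operatorname{Re}z_0\le1$. So $\mathcal T$ is a $k$-simplex of max-margin matrices.

### C.3 Reduced dynamics

The risk is invariant under $G$, so its gradient at $W(z)$ is again of the form $W(\cdot)$. Up to a positive factor depending only on $\chi$, coordinate $\chi$ of the negative gradient is
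$$\sum_p\sum_{c\ne0}q_{p,c}\big(1-\overline{\chi(c)}\big)x^p_\chi.$$
Here $q_{p,c}$ is the softmax probability of class $c$ on $x^p$, doubled for $p=-$. This expression is positive for real characters. So, as long as no momentum coordinate vanishes, $W_t=W(z_t)$, the real coordinates of $z_t$ equal $\tau_t$, and $\|W_t\|=\tau_t$.

Up to a positive constant, the complex part of the negative gradient is $\sum_pq_p(t)v^p+E_t$. For $t\ge1$ we take $q_p=q_{p,\iota}$ and let $E_t$ collect the other classes. At $t=0$ the probabilities are uniform, and the formula holds with $E_0=0$ and $(q_+,q_-,q_0)=(\frac12,1,\frac12)$.

For $t\ge1$ we have
$$\tau_t\ge\eta_-,\qquad q_0(t)\ge K^{-1}e^{-2L\tau_t},\qquad\|E_t\|_\infty\le4KLe^{-(A-L)\tau_t}.$$
Fix $A$, independently of $\lambda$, so large that
$$\|E_t\|_\infty\le0.01\,q_0(t)e^{-\tau_t}\qquad(t\ge0).\tag{8}$$

Let $Q_p(t)=\sum_{s\le t}\mu^{t-s}q_p(s)$. The complex momentum is $\sum_pQ_pv^p$, plus an error of at most $0.01Q_0$ in each coordinate. The zeroth coordinate of the main term is real and at least $\Lambda Q_0$. Its other coordinates have imaginary part $Q_0$.

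By induction, no momentum coordinate ever vanishes. This proves part 1 of the theorem and shows that each iterate is continuous in $\eta$. It also gives $0.99\tau_t\le\ell_t\le\tau_t$ for $\ell_t:=\operatorname{Re}(z_t)_0$, and hence $q_0(t)\le e^{-3\tau_t}$.

The momentum error is in fact $o(Q_0(t))$. By Equation 8, the times $s\ge t/2$ contribute at most $e^{-\tau_{\lceil t/2\rceil}}Q_0(t)$. Earlier times contribute $O(\mu^{t/2})$, while $Q_0(t)\ge e^{-o(t)}$. The complex part of the update direction is therefore
$$S(u_t)+o(1),\qquad u_t:=\langle h,\sigma(\zeta_t)\rangle,\qquad\zeta_t:=\frac{\lambda\kappa(Q_+-Q_-)}{4Q_0}.\tag{9}$$

**Balance variables.** Define
$$X_t=\langle h,z_t\rangle+\frac{\log2}{2\lambda},\qquad P_t=\frac{e^{\ell_t}(Q_--Q_+)}{2\sqrt2\,\lambda},\qquad\xi_t=\frac{X_t}{\alpha_t},\qquad\pi_t=\frac{P_t}{\alpha_t}.$$
All margins are at least $0.89\tau_t$, and $|\lambda\langle h,z_t\rangle|\le0.1\tau_t$. Expanding the softmax gives $e^{\ell_t}(q_--q_+)=2\sqrt2\sinh(\lambda X_t)+O(e^{-\tau_t/2})$. Thus
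$$P_t=\mu e^{\ell_t-\ell_{t-1}}P_{t-1}+\frac{\sinh\lambda X_t}\lambda+O\big(\lambda^{-1}e^{-\tau_t/2}\big),\tag{10}$$
where the first term is absent at $t=0$.

Since the steps decrease,
$$\tau_t-\tau_{t-j}\le j\tau_t/t\le Cj\alpha_t\qquad(1\le j\le t).\tag{11}$$
It follows that $\sum_{s\le t}\mu^{t-s}e^{-c\tau_s}=O(e^{-c\tau_t})$ for each fixed $c>0$. In particular $Q_0(t)=O(e^{-3\tau_t})$, so
$$\zeta_t=-P_t/Y_t\qquad\text{with}\qquad0<Y_t=O\big(\lambda^{-2}e^{-2\tau_t}\big).$$

**Uniformity.** Call $t$ *late* if $t\ge\lambda^{-1/2}$. At late times $\lambda^{-1}\le t^2$, while $\tau_t\asymp t^{1-a}$. So $Y_t$ and the error in Equation 10 are $o(\alpha_t^2)$.

From now on all times are late, and $o(1)$ tends to zero with $t$ *uniformly in $\lambda$ and in $\eta\in[\eta_-,\eta_+]$*. Taking $\lambda$ small thus makes any finite list of such errors small at all late times. We have
$$\pi_t\ge\alpha_t\ \Rightarrow\ u_t=-1+o(1),\qquad\pi_t\le-\alpha_t\ \Rightarrow\ u_t=\bar u+o(1).\tag{12}$$
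When $(\xi_t,\pi_t)$ lies in a fixed bounded set, Equations 9 and 10 give
$$\xi_{t+1}=\xi_t+u_t+o(1),\qquad\pi_{t+1}=\mu\pi_t+\xi_{t+1}+o(1).\tag{13}$$

### C.4 Nested intervals

We repeatedly use an elementary fact. If a continuous function on a compact interval takes the values $u<v$, then it maps some compact subinterval onto $[u,v]$.

Call a compact interval $J$ of learning rates *ready at time $t$* if $\pi_t/\alpha_t$ maps $J$ onto $[-1,1]$ and $-\delta_\infty-\frac1{20}\le\xi_t\le\frac1{20}$ on $J$.

**Lemma C.2** (First balance). *For small $\lambda$, every closed interval $I\subseteq[\eta_-,\eta_+]$ of length $\varepsilon$ contains an interval that is ready at a late time.*

*Proof.* By Equation 11, $|X_{t-j}-X_t|$ and $|\ell_t-\ell_{t-j}|$ are at most $Cj\alpha_t$. Hence
$$|\sinh\lambda X_{t-j}-\sinh\lambda X_t|\le(e^{C\lambda j\alpha_t}-1)\cosh\lambda X_t.$$
Unrolling Equation 10 gives
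$$P_t=(1+o(1))\frac{\sinh\lambda X_t}{\kappa\lambda}+O(\alpha_t\cosh\lambda X_t).$$
This yields constants $C_0,C_1$ with two properties. First, $\xi_t\ge C_0$ implies $\pi_t\ge1$ for large $t$. Second, on any fixed bounded range of $\xi_t$,
$$\Delta_t:=\pi_t-(\xi_t+\delta_\infty)/\kappa\qquad\text{satisfies}\qquad|\Delta_t|\le C_1+o(1),$$
with $C_1$ independent of the range.

Fix an integer $n$ so large that $C_2:=n-\delta_\infty-\frac1{40}\ge C_0+2$, that $C_1\mu^n<\frac1{40}$, and that
$$n-i-\tfrac1{40}-C_1\mu^i\ge\tfrac12\qquad(0\le i<n).$$

Write $I=[\eta',\eta'']$. At the first late time, $X=X_0+O(\lambda^{-1/2})$ with $X_0=(\log2)/(2\lambda)$, so $\xi>C_2$ on $I$. While this inequality persists, Equation 12 shows that $X$ decreases by $(1+o(1))\alpha$ at each step. Hence there is a first late time $t$ with $\min_I\xi_t\le C_2$. At this time $\min_I\xi_t\ge C_2-2>0$. As $\lambda\to0$,
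$$X_t(\eta)=X_0-(1+o(1))\eta H_t+O(\lambda^{-1/2})\qquad(\eta\in I).$$
Since $X_t(\eta'')>0$, we obtain $X_t(\eta')\ge X_0(\varepsilon/\eta_+-o(1))\to\infty$. So $\xi_t$ maps a subinterval onto $[C_2,C_2+\frac1{20}]$.

On this subinterval, a step with $u=-1+o(1)$ replaces $\Delta$ by $\mu\Delta+o(1)$, by Equation 13. Induction gives, for $0\le i\le n$,
$$\xi_{t+i}=\xi_t-i+o(1),\qquad\Big|\pi_{t+i}-\frac{\xi_t-i+\delta_\infty}\kappa\Big|\le C_1\mu^i+o(1).$$
Indeed, for $i<n$ these bounds give $\pi_{t+i}\ge\frac12-o(1)$, so Equation 12 applies again.

At $i=n$, the function $\pi_{t+n}$ takes positive and negative values bounded away from zero, and $|\xi_{t+n}+\delta_\infty|\le\frac1{20}$. A further subinterval is therefore ready at time $t+n$. □

**Lemma C.3** (One move). *For small $\lambda$ the following holds. If $J$ is ready at a late time $t$ and $0\le j\le k$, then some subinterval of $J$ is ready at time $t+j+1$. On this subinterval,*
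$$\xi_{t+1}=\rho_j+o(1),\qquad u_{t+i}=-1+o(1)\quad(1\le i\le j),\qquad\xi_{t+j+1}=-\delta_j+o(1).$$

*Proof.* By Equations 12 and 13, $\xi_{t+1}$ takes a value below $-0.9$ and a value above $k+0.9$ on $J$. Restrict to a subinterval that it maps onto $[\rho_j-\kappa/2,\rho_j+\kappa/2]$. Since $\pi_t=o(1)$, induction gives, for $0\le i\le j$,
$$\xi_{t+1+i}=\xi_{t+1}-i+o(1),\qquad\pi_{t+1+i}=\omega_i(\xi_{t+1}-\rho_i)+o(1).$$
Indeed, for $i<j$ the last expression is at least $\kappa/2-o(1)$ by Equation 6, so $u_{t+1+i}=-1+o(1)$.

For $i=j$, the expression takes positive and negative values bounded away from zero. Restrict again so that $\pi_{t+j+1}/\alpha_{t+j+1}$ has range $[-1,1]$. The same formulas then force $\xi_{t+1}=\rho_j+o(1)$ and $\xi_{t+j+1}=-\delta_j+o(1)$. Since $0\le\delta_j\le\delta_\infty$, the new interval is ready. □

The errors in Lemma C.3 are bounded in terms of $t$ alone, so they do not accumulate from one move to the next. Fix $\lambda$ small enough for both lemmas. The dataset is now determined.

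Given $I$, apply Lemma C.2 and then move $0$. This gives an interval that is ready at some time $t_1$, with $\xi_{t_1}=o(1)$.

An *excursion of type $j$* is move $j$ followed by move $0$. It lasts $j+2$ steps and again ends with $\xi=o(1)$. By Equation 13, its values of $u$ are, up to $o(1)$, first $\rho_j$, then $-1$ repeated $j$ times, and finally $\delta_j$. By Equations 7 and 9, its mean update direction is $p_j+o(1)$.

Every infinite sequence of types gives nested nonempty compact intervals. Let $\eta$ lie in their intersection. Let $j(s)$ be the type of the excursion containing time $s$, with $j(s)=0$ for $s<t_1$. Since $\alpha_{s+1}/\alpha_s\to1$, $\alpha_s\to0$ and $\tau_t\to\infty$,
$$\frac{W_t}{\|W_t\|}=W(y_t)+o(1),\qquad y_t:=\frac1{H_t}\sum_{s<t}(s+1)^{-a}p_{j(s)}.\tag{14}$$
The sequence $y_t$ depends only on $t_1$ and the types.

### C.5 Tracing a continuum

Identify $\Gamma$ with its preimage in $\operatorname{conv}\{p_0,\dots,p_k\}$. Any two points of a continuum are joined by finite chains in it with arbitrarily short links. Concatenating such chains through finer and finer nets gives points $\gamma_n\in\Gamma$ such that $|\gamma_{n+1}-\gamma_n|\to0$ and every tail is dense in $\Gamma$.

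The *mean* of a finite word of types is the unweighted average of $p_{j(s)}$ over the times that the word covers. These means are dense in the simplex. Choose word $n$ with mean within $1/n$ of $\gamma_n$.

In stage $n$, repeat word $n$, which drives $y_t$ toward its mean. End the stage after a complete copy, at a time $t$ so large that:

- $|y_t-\gamma_n|\le2/n$;
- over any later copy of word $n+1$, the weights $(s+1)^{-a}$ differ by a factor at most $1+1/n$ and sum to at most $H_t/n$.

During stage $n+1$, the point $y_t$ is a convex combination of its value at the start of the stage, weighted averages over complete copies, and one incomplete copy of relative weight at most $1/n$. It is therefore within $O(1/n)$ of the segment $[\gamma_n,\gamma_{n+1}]$.

Hence every accumulation point of $y_t$ lies in $\Gamma$. The ends of the stages accumulate at every point of $\Gamma$. Equation 14 now proves Theorem 5.1. □

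*Proof of Corollary 5.2.* By Lemma C.1 there are real-linear functionals $\phi_1,\dots,\phi_k$ of the complex coordinates with $\phi_i(p_j)=\mathbf 1_{i=j}-\frac1{k+1}$. As in Section C.2, choose the complex part of test input $i$ so that the margin of class $0$ over class $\iota$ is $\phi_i$. Make its real coordinates equal and so large that every other class has a strictly smaller score than class $0$ throughout $\mathcal T$.

The predicted class is then determined by the sign of $\phi_i$. All $2^k$ strict sign patterns occur near the barycenter of $\mathcal T$. Apply Theorem 5.1 with $\Gamma$ a single point having the desired pattern, and then with $\Gamma=\mathcal T$. □
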